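# How Many Lies Can a Half-Truth Tell?

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who cannot falsify evidence can still choose which evidence to withhold. Estornell, Das and Vorobeychik modeled such half-truths as masks on the $n$ independent binary first-stage variables of a two-stage Bayes network. They constructed networks in which a mask drives an oblivious observer to one maximally wrong belief. We ask how many different beliefs a single network allows. The *deception capacity* of a network is the expected logarithm of the number of outcomes to which some mask brings the observer within a fixed expected $\ell_p$ distance $\varepsilon<1$. With lies in place of masks, the identity network would have capacity $n$ bits.

For masks of unrestricted size, we determine the largest capacity, over all priors, in each of the three classes of networks in the original work. It is $(\log_2\frac{1+\sqrt2}{2}+o(1))\,n\approx0.27n$ for general networks, $\Theta(n\log\log n/\log n)$ for additive networks when $p$ is finite, and $\Theta(\sqrt n)$ for linear networks. We also show that in every network a uniformly random target stays at expected $\ell_1$ distance at least $\zeta n$, where $\zeta\approx0.203$, and that this constant is optimal.

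## 1 Introduction

Evidence is often easier to suppress than to forge. A signed record cannot be altered, but it can be left out of a report, and a reader who takes the gap for an accident will fill it in from prior beliefs. This limits the deceiver. A liar chooses what goes in the gap, while the author of a half-truth chooses only where the gaps are.

Estornell, Das and Vorobeychik (2020) showed that this limitation can cost nothing. In their model an observer predicts the second stage of a Bayes network from the first, and an attacker hides some first-stage values. Their first theorem, that a half-truth is as good as a lie, gives networks in which hiding makes the prediction asymptotically as wrong as possible. Those networks are built around two fixed distributions, however, so the false belief is chosen when the network is designed. A liar can choose the false belief afterwards. If the second stage copies the first, a liar can make the observer certain of any of the $2^n$ outcomes.

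We determine how far their theorem can be strengthened in this direction. Fix a network, let Nature draw the first stage, and count the outcomes of which some mask makes the observer nearly certain. We call the expected logarithm of this count the deception capacity. The table gives its largest value over all priors and all transitions in each class, with no limit on the size of the mask.

| Transitions | Largest capacity in bits | Norms | Attained by |
|---|---|---|---|
| General | $n\log_2\frac{1+\sqrt2}{2}\pm O(\sqrt n\log n)$ | $1\le p\le\infty$ | uniform priors, decoder of a random code |
| Additive | $\Theta(n\log\log n/\log n)$ | $1\le p<\infty$ | uniform priors, monotone thresholds |
| Linear | $\Theta(\sqrt n)$ | $1\le p\le\infty$ | priors $n^{-1/2}$, identity |

Thus one network can support exponentially many false certainties, but no network gives half-truths more than about 27% of the capacity of lies. The original construction uses vanishing priors, under which hiding a rare value has almost the effect of flipping it. For general and additive networks we find that uniform priors are already optimal, to the precision shown in the table.

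The additive upper bound is our main technical result. It allows arbitrary priors, arbitrary parent sets and non-monotone transitions. It shows that dependence on parent counts alone is enough to reduce the attacker to a vanishing fraction of a liar's capacity.

**Related Work.** Selective disclosure to a credulous receiver is a classical topic in economics (Milgrom and Roberts 1986). We take the model, the targeted objective and the three classes of networks from Estornell, Das and Vorobeychik (2020), whose remaining results concern the computation of masks. Later work constructs targeted omission attacks on classifiers (Barash et al. 2021) and on causal structure learning (Koyuncu et al. 2023). We know of no earlier bounds on the number of targets that masking can reach.

The closest mathematics is in information theory. Masking is a channel whose state is known to the sender, with the network as decoder. For a fixed i.i.d. prior, a fixed list of targets and an unrestricted decoder, the best rate is given by the variational formula of Gelfand and Pinsker (1980). Tyagi and Narayan (2009) proved the corresponding strong converse. Our Theorem 5 is the Gelfand–Pinsker coding argument specialized to masks, and Theorem 6 parallels the separation theorem of Merhav and Shamai (2003). In the general case, our contribution is the explicit constant and the proof that no prior beats it, including non-identical priors that depend on $n$. The proof uses a functional inequality and smoothing, in the style of Ahlswede, Gács and Körner (1976) and Liu, van Handel and Verdú (2020).

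Those coding theorems do not restrict the decoder, so they give neither the additive nor the linear bound. Our additive construction adapts sparse superposition codes with threshold decoding (Joseph and Barron 2014). The matching upper bound starts from the sampling idea in Maurey's empirical method (Pisier 1981).

## 2 Preliminaries

A *network* has stages $\mathbf X^0,\mathbf X^1\in\{0,1\}^n$. The variables $X_j^0$ are independent, with priors $q_j=\mathbb P(X_j^0=1)\in(0,1)$. Given $\mathbf X^0$, the variables $X_i^1$ are independent, and $X_i^1$ depends on a set $P_i\subseteq[n]$ of parents. The interaction has three steps.

1. Nature draws $x\in\{0,1\}^n$ from the prior.
2. The attacker sees $x$ and hides a set $S\subseteq[n]$ of coordinates.
3. The observer conditions on the visible coordinates and ignores how $S$ was chosen.

The observer's belief about stage 0 is therefore a random vector $Y^S$ that agrees with $x$ outside $S$ and is drawn afresh from the prior on $S$. Applying the transitions to $Y^S$ gives the belief $\mathbf X^1_S$ about stage 1.

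For a target $z\in\{0,1\}^n$, the targeted objective is
$$D_p(z,S)=\mathbb E\,\|z-\mathbf X_S^1\|_p .$$
Since the vectors are binary,
$$\mathbb P(\mathbf X_S^1\ne z)\le D_p(z,S)\le D_1(z,S)\le n^{1-1/p}D_p(z,S).\tag{1}$$

**Definition 1.** Fix $\varepsilon\in(0,1)$ and $p\in[1,\infty]$. A mask $S$ *implants* $z$ at $x$ if $D_p(z,S)\le\varepsilon$. Let $R(x)$ be the set of targets that some mask implants at $x$. The *deception capacity* of the network is
$$\mathrm{Cap}=\mathbb E_x\log_2\max\{1,|R(x)|\}.$$

We impose no budget on $S$, so our upper bounds also hold under every budget. It matters that $x$ is drawn from the prior. In the identity network with priors $n^{-2}$ and $n$ large, every target can be implanted at the all-ones realization, but that realization almost never occurs.

Throughout, $\varepsilon$ and $p$ are fixed, $n$ is large, and implied constants depend only on $\varepsilon$ and $p$. We write $\bar a=1-a$ and $\delta=1-\varepsilon$, and $h$ is binary entropy in bits. Given $x$, we write
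$$\theta_j=\mathbb P(X_j^0=x_j)$$
for the probability that a fresh draw of coordinate $j$ returns its true value. Finally,
$$\rho=2(\sqrt2-1),\qquad C=\log_2\frac1\rho=\log_2\frac{1+\sqrt2}{2}=0.2715\ldots$$

## 3 A Half-Truth is Worth 0.27 of a Lie

We begin with arbitrary transitions. The upper bound comes from an inequality for one bit that multiplies across coordinates. The first lemma supplies weights for which every prior gives the same constant.

**Lemma 2.** For every $q\in(0,1)$ there are $u,v\in(0,1)$ such that
$$u^qv^{\bar q}=\rho,\qquad u+(\bar qv)^{1/q}\le1,\qquad v+(qu)^{1/\bar q}\le1 .$$

*Proof.* Put
$$\alpha=1-\rho=(\sqrt2-1)^2,\qquad b=4-4\ln(1+\sqrt2),\qquad c=b/\sqrt2 .$$
Then $0.47<b<0.48$, $0.33<c<0.34$, and $\rho c/2=\alpha(b+c)$. Let $d=\frac12-q$, and take
$$u=\rho e^{-\bar qcd},\qquad v=\rho e^{qcd}.$$
Clearly $u^qv^{\bar q}=\rho$. Exchanging $q$ and $\bar q$ exchanges $u$ and $v$, so it suffices to prove the first inequality for all $q$. That inequality also gives $u<1$.

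Consider
$$\varphi(q)=\frac{\ln(\bar q\rho)}q=\frac{\ln\rho}q-\sum_{k\ge1}\frac{q^{k-1}}k .$$
We have $\varphi(\frac12)=\ln\alpha$ and $\varphi'(\frac12)=-b$. The series shows that $\varphi''\le2\ln\rho-\frac23<-1$. Hence $\varphi(q)\le\ln\alpha+bd-d^2/2$, and
$$u+(\bar qv)^{1/q}=\rho e^{-cd/2-cd^2}+e^{\varphi(q)+cd}\le e^{-cd^2}\left(\rho e^{-cd/2}+\alpha e^{(b+c)d}\right).$$
The bracket equals $\mathbb Ee^{d\xi}$ for a mean-zero variable $\xi$ whose range has length $b+3c/2<1$. By Hoeffding's lemma it is at most $e^{d^2/8}$. Since $c>1/8$, the product is at most 1. ∎

**Lemma 3.** For every prior there is a function $U:\{0,1\}^n\to(0,1]$ with $\mathbb E_x\ln U(x)=n\ln\rho$ such that, for all $F:\{0,1\}^n\to\mathbb R$,
$$\mathbb E_x\Big[U(x)\exp\big(\max_S\mathbb EF(Y^S)\big)\Big]\le\mathbb E_xe^{F(x)}.$$

*Proof.* Apply Lemma 2 to each $q_j$, set $U_j(1)=u$ and $U_j(0)=v$, and let $U(x)=\prod_jU_j(x_j)$. Then $\mathbb E_x\ln U=n\ln\rho$.

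Let $\mathbb E_j$ average coordinate $j$ under its prior, and put $M_jF=\max\{F,\mathbb E_jF\}$. We claim that
$$\mathbb E_j\big[U_je^{M_jF}\big]\le\mathbb E_je^F.\tag{2}$$
Fix the other coordinates, write $q=q_j$, and let $A_0,A_1$ be the two values of $e^F$. If $A_1\ge A_0$, the left side of (2) is
$$quA_1+\bar qvA_1^qA_0^{\bar q}\;\le\;quA_1+\big((1-u)A_1\big)^qA_0^{\bar q}\;\le\;qA_1+\bar qA_0 .$$
The two steps use Lemma 2 and the weighted AM–GM inequality. The case $A_0\ge A_1$ uses the other inequality of Lemma 2 in the same way.

Now $\mathbb EF(Y^S)$ is obtained by applying $\mathbb E_j$ to $F$ for every $j\in S$ and evaluating at $x$. The operators are monotone, so this is at most $(M_1\cdots M_nF)(x)$ for every $S$. Applying (2) for $j=1,\dots,n$ in turn proves the lemma. ∎

**Theorem 4.** For every $p\in[1,\infty]$, every network has $\mathrm{Cap}\le Cn+O(\sqrt n\log n)$.

*Proof.* Write $P(z\mid y)=\mathbb P(\mathbf X^1=z\mid\mathbf X^0=y)$. Discard the targets for which this is identically zero, since they cannot be implanted. For the others define
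$$F_z(y)=\ln\sum_{y'}P(z\mid y')\,n^{-\|y-y'\|_1}.$$
Then $\sum_ze^{F_z(y)}=(1+1/n)^n\le e$. Changing one bit of $y$ changes $F_z$ by at most $\ln n$. The Efron–Stein inequality therefore gives $\operatorname{Var}F_z(Y^S)\le n\ln^2n$.

Suppose that $S$ implants $z$. By (1), $\mathbb EP(z\mid Y^S)\ge\delta$. So with probability at least $\delta/2$,
$$F_z(Y^S)\ge\ln P(z\mid Y^S)\ge\ln(\delta/2).$$
Chebyshev's inequality now gives $\mathbb EF_z(Y^S)\ge-\Delta$, where $\Delta=\ln(2/\delta)+\sqrt{2n/\delta}\,\ln n$.

Apply Lemma 3 to each $F_z$ and sum over $z$. This yields $\mathbb E_x[U(x)|R(x)|]\le e^{\Delta+1}$. Since $U\le1$,
$$\mathbb E_x\big[U(x)\max\{1,|R(x)|\}\big]\le e^{\Delta+2}.$$
By Jensen's inequality, $n\ln\rho+\mathrm{Cap}\cdot\ln2\le\Delta+2$. ∎

The bound is attained when the network decodes a random code. The attacker picks a codeword at a suitable distance from $x$ and hides the coordinates on which the two differ. This halves the distance in the observer's mind.

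**Theorem 5.** There are networks with uniform priors and deterministic transitions that have $\mathrm{Cap}\ge Cn-O(\sqrt{n\log n})$ for every $p\in[1,\infty]$. Masks of size at most $(1-1/\sqrt2)n$ suffice.

*Proof.* Let $\beta=1-1/\sqrt2$. Since $(1-\beta)^2=\beta(2-\beta)$,
$$h(\beta)-h(\beta/2)=\log_2\frac{1-\beta/2}{1-\beta}+\frac\beta2\log_2\frac{(1-\beta)^2}{\beta(2-\beta)}=C .$$
Put $k=\lfloor\beta n\rfloor$ and $r=k/2+2\sqrt{n\ln n}$, and let $V$ be the size of a Hamming ball of radius $r$. Draw $M=\lfloor2^n/(n^8V)\rfloor$ codewords $c_1,\dots,c_M$ independently and uniformly from $\{0,1\}^n$. Let $f(y)=a$ if $a$ is the only index with $\|y-c_a\|_1\le r$, and let $f(y)=1$ if there is no such unique index.

Fix $x$. Call an index $a$ *near* if $\|x-c_a\|_1=k$, and let $S_a$ be the set on which $x$ and $c_a$ differ. The number of near indices is binomial with mean
$$\nu=M\binom nk2^{-n}\ge2^{Cn-O(\sqrt{n\log n})}.$$

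For a near index, $\|Y^{S_a}-c_a\|_1$ has law $\mathrm{Bin}(k,\frac12)$, and so exceeds $r$ with probability at most $n^{-8}$. The other codewords are independent of $Y^{S_a}$. One of them lies within distance $r$ of it with probability at most $MV2^{-n}\le n^{-8}$.

Call a near index *good* if, given all the codewords, $\mathbb P(f(Y^{S_a})\ne a)\le n^{-2}$. By Markov's inequality, the expected number of near indices that are not good is at most $2n^{-6}\nu$. Chebyshev's and Markov's inequalities then give at least $\nu/4$ good indices with probability $1-O(n^{-6})$. By averaging, we can fix codewords for which this holds at a $1-O(n^{-6})$ fraction of all $x$.

Choose distinct labels $z^1,\dots,z^M\in\{0,1\}^n$ and let $\mathbf X^1=z^{f(\mathbf X^0)}$. Every good index satisfies $D_p(z^a,S_a)\le D_1(z^a,S_a)\le1/n$. ∎

Most targets are thus out of reach. The same tools show exactly how closely they can be approached. Let $\zeta\approx0.203$ be the solution in $(0,\frac12)$ of $h(\zeta)=1-C$.

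**Theorem 6.** In every network, if $z$ is uniform on $\{0,1\}^n$ and independent of $x$, then
$$\mathbb E_{x,z}\min_SD_1(z,S)\ge\zeta n .$$
Conversely, there are networks with uniform priors in which, with probability $1-o(1)$ over $x$, every $z$ satisfies $\min_SD_1(z,S)\le(\zeta+o(1))n$.

*Proof.* Let $\lambda=\ln(\bar\zeta/\zeta)$ and $F_z(y)=-\lambda\,\mathbb E[\|z-\mathbf X^1\|_1\mid\mathbf X^0=y]$. By Jensen's inequality,
$$\sum_ze^{F_z(y)}\le(1+e^{-\lambda})^n=\bar\zeta^{\,-n}.$$
Write $D^*=\min_SD_1(z,S)$. Summing Lemma 3 over $z$ gives $2^n\,\mathbb E_{x,z}[Ue^{-\lambda D^*}]\le\bar\zeta^{\,-n}$. A second use of Jensen's inequality gives
$$\lambda\,\mathbb ED^*\ge n\big(\ln(2\rho)+\ln\bar\zeta\big)=n\big(h(\zeta)\ln2+\ln\bar\zeta\big)=\lambda\zeta n .$$

For the converse, use the decoder of Theorem 5 with independent uniform labels. A Hamming ball of radius $\zeta n+n^{2/3}$ has measure at least $2^{-Cn+\Omega(n^{2/3})}$. If $x$ has at least $\nu/4$ good indices, their labels all miss a given such ball with probability $\exp(-2^{\Omega(n^{2/3})})$. A union bound over at most $4^n$ pairs $(x,z)$ gives labels for which this never happens. At each such $x$, every $z$ then has a good index $a$ with $D_1(z,S_a)\le\zeta n+n^{2/3}+1/n$. ∎

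## 4 Deception Capacity in the Additive Case

The networks of Theorem 5 have unstructured transition tables. We now ask how much capacity remains when each node sees only the number of its parents that equal 1.

**Definition 7.** A network is *additive* if $\mathbb P(X_i^1=1\mid\mathbf X^0=y)=g_i(\sum_{j\in P_i}y_j)$ for some functions $g_i$ with values in $[0,1]$.

### 4.1 Upper Bound in the Additive Case

We show that a sample of about $n\log\log n/\log n$ coordinates of the mask nearly determines the target. If two masks fit the same sample, then the two distributions they induce on a parent count overlap. No function $g_i$ can be nearly certain of opposite values on two overlapping distributions.

A *Bernoulli sum* is an integer constant plus a sum of independent Bernoulli variables. The negative of a Bernoulli sum is again one. An integer $m$ is *$\gamma$-central* for $Z$ if $\mathbb P(Z\le m)\ge\gamma$ and $\mathbb P(Z\ge m)\ge\gamma$.

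**Lemma 8.** Let $Z,Z'$ be Bernoulli sums with mass functions $f,f'$.

(a) Both $\mathbb P(Z<\mathbb EZ+\frac14)$ and $\mathbb P(Z>\mathbb EZ-\frac14)$ are at least $\frac1{17}$.

(b) Let $\gamma>0$ and $K\ge1$. Suppose that some integer $m$ is $\gamma$-central for both $Z$ and $Z'$, and that $1+\operatorname{Var}Z$ and $1+\operatorname{Var}Z'$ are within a factor $K^2$ of each other. Then $\sum_t\min\{f(t),f'(t)\}\ge c_0\gamma^2/K$ for an absolute constant $c_0>0$.

*Proof.* Let $\sigma^2=\operatorname{Var}Z$ and $\xi=Z-\mathbb EZ$.

(a) If $\sigma\le1$, this is Cantelli's inequality. Otherwise $\mathbb E\xi^4\le3\sigma^4+\sigma^2\le4\sigma^4$, and Hölder's inequality gives $\mathbb E|\xi|\ge\sigma^3/\sqrt{\mathbb E\xi^4}\ge\sigma/2$. The positive and negative parts of $\xi$ therefore each have mean at least $\sigma/4$. By Cauchy–Schwarz, each is nonzero with probability at least $1/16$.

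(b) We use two standard facts. First, $f_{\max}=\max_tf(t)$ is within absolute constant factors of $(1+\sigma^2)^{-1/2}$. The lower bound follows from Chebyshev's inequality. The upper bound follows from Fourier inversion and $|\mathbb Ee^{i\omega Z}|\le e^{-\sigma^2(1-\cos\omega)}$.

Second, $f$ is log-concave, with an interval as its support. If $t_0$ is a mode and $t\ge t_0$, then $f(t+a)f(t_0)\le f(t)f(t_0+a)$ for all $a\ge0$. Summing over $a$, and arguing symmetrically for $t\le t_0$, gives
$$f(t)\ge f_{\max}\min\{\mathbb P(Z\le t),\mathbb P(Z\ge t)\}.\tag{3}$$

Let $J=\{t\ge m:\mathbb P(Z\ge t)\ge\gamma/2\}$, and define $J'$ likewise from $Z'$. Both are intervals starting at $m$, so we may assume $J\subseteq J'$. We have $\mathbb P(Z\in J)\ge\gamma/2$. For $t\in J$, inequality (3) applied to $Z'$ gives
$$f'(t)\ge\frac\gamma2f'_{\max}\ge\frac{\gamma f'_{\max}}{2f_{\max}}f(t).$$
Since $f'_{\max}/f_{\max}=\Omega(1/K)$, summing over $J$ proves the claim. ∎

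Next we define the sample. Fix $x$ and a parameter $T\ge1$. Let $\Gamma\subseteq[n]$ contain each $j$ independently with probability
$$s_j=\frac{\bar\theta_j}{\bar\theta_j+T\theta_j}.$$
Surprising values are sampled more often than expected ones. They also occur less often, so whatever the prior,
$$\mathbb E_xs_j\le\frac1T\,\mathbb E_x\frac{\bar\theta_j}{\theta_j}=\frac1T.\tag{4}$$

For $A\subseteq[n]$, let $N_A$ be the number of $j\in A$ at which a fresh draw from the prior differs from $x_j$. The next lemma finds a central value of $N_A$ from $A\cap\Gamma$ alone.

**Lemma 9.** Let $\ell\ge1$, and suppose that $L=T\ell\le n/16$. There is an integer-valued function $m$ on subsets of $[n]$, depending only on $\theta_1,\dots,\theta_n$, $T$ and $\ell$, with the following property. For every $A\subseteq[n]$, the integer $m(A\cap\Gamma)$ is $e^{-153L}$-central for $N_A$ with probability $1-O(e^{-\ell}\log n)$ over $\Gamma$.

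*Proof.* For $t>0$ put $\kappa=t/(2T)$ and $r_j=e^{\kappa\bar\theta_j}-1$. For $W\subseteq[n]$ define
$$G_t(W)=\frac1\kappa\sum_{j\in W}\ln\Big(1+\frac{r_j}{s_j}\Big),\qquad \hat m(W)=\max\Big\{0,\ \max_{t\in\mathcal T}\Big(G_t(W)-\frac{2L}t\Big)\Big\},$$
where $\mathcal T=\{2^a:a\in\mathbb Z,\ |a|\le\lceil\log_2n\rceil\}$. Let $m(W)$ be an integer nearest to $\hat m(W)$.

Now fix $A$, take $W=A\cap\Gamma$, and write
$$\mu=\mathbb EN_A,\qquad\Psi(t)=-\ln\mathbb Ee^{-tN_A}=-\sum_{j\in A}\ln(\theta_j+\bar\theta_je^{-t}).$$

*Step 1: exponential moments.* We claim that
$$\mathbb E_\Gamma e^{\kappa G_t}=e^{\kappa\mu},\qquad\mathbb E_\Gamma e^{-\kappa G_t}\le e^{-\kappa\Psi(t)/t}.\tag{5}$$
Both expectations factor over $j\in A$, so we consider one factor and drop its index. In the first, the factor is $1+r=e^{\kappa\bar\theta}$. In the second, it is
$$1-s+\frac s{1+r/s}=\frac1{1+w},\qquad\text{where }w=\frac r{1+br},\quad b=\frac{1-s}s=\frac{T\theta}{\bar\theta}.$$
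It remains to show that $y(t)=(1+w)^{-2T}$ is at most $\theta+\bar\theta e^{-t}$.

We have $dr/dt=\bar\theta(1+r)/(2T)$ and $dw/dr=(1-bw)^2$. Also $w\le r$, and $2Tw\le1/y-1$ by Bernoulli's inequality. Therefore
$$-\frac{y'}y=\bar\theta\,\frac{1+r}{1+w}\,(1-bw)^2\ge\bar\theta(1-2bw)=\bar\theta-2T\theta w\ge1-\frac\theta y .$$
So $y'\le\theta-y$. Together with $y(0)=1$, this gives $y\le\theta+\bar\theta e^{-t}$ and proves (5).

*Step 2: bounds on $\hat m$.* Note that $\ell/\kappa=2L/t$. By (5) and Markov's inequality, with probability at least $1-2|\mathcal T|e^{-\ell}$,
$$\frac{\Psi(t)-4L}t\le G_t-\frac{2L}t\le\mu\qquad\text{for all }t\in\mathcal T.$$
Assume this event. Then $0\le\hat m\le\mu$. We claim also that
$$\Psi(t)-t\big(\hat m+\tfrac14\big)\le8L\qquad\text{for all }t>0.\tag{6}$$
For $t\le1/n$ this holds because $\Psi(t)\le t\mu\le1$. Otherwise let $t'$ be the largest point of $\mathcal T$ with $t'\le t$. Since $\Psi$ is concave and $\Psi(0)=0$,
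$$\Psi(t)/t\le\Psi(t')/t'\le\hat m+4L/t'.$$
Either $t'\ge t/2$, so that $4L/t'\le8L/t$, or $t'\ge n$, so that $4L/t'\le\frac14$. Both cases give (6).

*Step 3: the two tails.* Since $m\le\mu+\frac12$, Lemma 8(a) gives
$$\mathbb P(N_A\ge m)\ge\mathbb P\big(N_A>\mu-\tfrac14\big)\ge\tfrac1{17}.$$

For the lower tail we change measure. If $\mu\le\hat m+\frac14$, let $\mathbb Q=\mathbb P$. Otherwise let $\mathbb Q$ have density $e^{\Psi(t)-tN_A}$ with respect to $\mathbb P$, with $t>0$ chosen so that $\mathbb E_{\mathbb Q}N_A=\hat m+\frac14$. Such a $t$ exists because this mean decreases continuously from $\mu$ towards 0.

In both cases $N_A$ is a Bernoulli sum under $\mathbb Q$, and (6) gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le8L$. Since $\mathbb E_{\mathbb Q}N_A+\frac14\le m+1$, Lemma 8(a) gives $\mathbb Q(N_A\le m)\ge\frac1{17}$. By data processing,
$$8L\ge\frac1{17}\ln\frac1{\mathbb P(N_A\le m)}-\ln2 .$$
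As $L\ge1$, we conclude that $\mathbb P(N_A\le m)\ge e^{-153L}$. ∎

**Theorem 10.** For every finite $p$, every additive network has $\mathrm{Cap}=O(n\log\log n/\log n)$.

*Proof.* Set
$$\ell=3\ln\ln n,\qquad L=\frac{\ln n}{1224\,p},\qquad T=\frac L\ell,\qquad K=\ln^3n,\qquad\gamma=e^{-306L}.$$
For large $n$ we have $1\le T\le\ln n$, and Lemma 9 applies. Fix $x$ with $R(x)\ne\emptyset$.

*Step 1: the sample fits the mask.* Let $P_i^a=\{j\in P_i:x_j=a\}$. Under a mask $S$, the observer's parent count at node $i$ is the Bernoulli sum
$$Z_i^S=|P_i^1|+N_{S\cap P_i^0}-N_{S\cap P_i^1},$$
whose two random terms are independent. For $W\subseteq[n]$ put
$$m_i(W)=|P_i^1|+m(W\cap P_i^0)-m(W\cap P_i^1),\qquad v_i(W)=1+\sum_{j\in W\cap P_i}\frac{\theta_j\bar\theta_j}{s_j}.$$
Say that $W$ *fits $S$ at $i$* if $m_i(W)$ is $\gamma$-central for $Z_i^S$ and $v_i(W)$ is within a factor $K$ of $1+\operatorname{Var}Z_i^S$. We claim that for every $S$ and $i$,
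$$\mathbb P_\Gamma(S\cap\Gamma\text{ does not fit }S\text{ at }i)=O(\ln^{-2}n).\tag{7}$$

Centrality follows from two applications of Lemma 9 and the independence of the two terms. For the second condition, write $\sigma^2=\operatorname{Var}Z_i^S$. The variable $v_i(S\cap\Gamma)$ has mean $1+\sigma^2$. Its variance is at most $T\sigma^2$, because $\theta_j\bar\theta_j/s_j\le T$.

By Markov's inequality, $v_i$ is too large with probability at most $1/K$. Since $v_i\ge1$, it can be too small only if $1+\sigma^2>K$. In that case Chebyshev's inequality bounds the probability by $4T/K$. This proves (7).

*Step 2: the sample predicts the target.* For each $z\in R(x)$ choose a mask $S_z$ that implants it. Let $e_i(z)$ be the probability that coordinate $i$ of $\mathbf X^1_{S_z}$ differs from $z_i$. By (1),
$$\sum_ie_i(z)\le n^{1-1/p}.\tag{8}$$
Let $\omega=c_0\gamma^2/K=c_0n^{-1/(2p)}/\ln^3n$. Call $z$ *sharp at $i$* if $e_i(z)<\omega/2$.

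Suppose that $W$ fits both $S_z$ and $S_{z'}$ at $i$, with $z_i=1$ and $z_i'=0$. Let $f,f'$ be the mass functions of the two parent counts. By Lemma 8(b),
$$e_i(z)+e_i(z')=\sum_t\Big(f(t)\big(1-g_i(t)\big)+f'(t)g_i(t)\Big)\ge\sum_t\min\{f(t),f'(t)\}\ge\omega .$$
So $z$ and $z'$ are not both sharp at $i$. Hence all targets that are sharp at $i$, and whose masks $W$ fits at $i$, have the same $i$th coordinate. Let $\hat z_i(W)$ be this common value, or 0 if there is no such target.

Now draw $z$ uniformly from $R(x)$, independently of $\Gamma$, and let $W=S_z\cap\Gamma$. We have $\hat z_i(W)=z_i$ whenever $z$ is sharp at $i$ and $W$ fits $S_z$ at $i$. By (7) and (8),
$$\frac1n\sum_i\mathbb P\big(\hat z_i(W)\ne z_i\big)\le O(\ln^{-2}n)+\frac{2n^{-1/p}}\omega=O(\ln^{-2}n).$$

*Step 3: counting.* Let $H$ denote Shannon entropy in bits. Since $W\subseteq\Gamma$, we have $H(W\mid\Gamma)\le\mathbb E|\Gamma|$. Fano's inequality and the concavity of $h$ give
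$$\log_2|R(x)|=H(z\mid\Gamma)\le H(W\mid\Gamma)+\sum_iH(z_i\mid W)\le\sum_js_j+n\,h\big(O(\ln^{-2}n)\big).$$
The constants do not depend on $x$ or on the network. Averaging over $x$ with (4),
$$\mathrm{Cap}\le\frac nT+O\Big(\frac{n\ln\ln n}{\ln^2n}\Big)=O\Big(\frac{n\ln\ln n}{\ln n}\Big).\qquad∎$$

### 4.2 A Matching Construction

Thresholds on disjoint blocks of $\Theta(\log n)$ parents can give only $O(n/\log n)$ bits, one for each block. Overlapping parent sets gain the missing factor of $\log\log n$. The attacker still switches on only $\Theta(n/\log n)$ nodes, but chooses them from among all $n$.

**Theorem 11.** There are additive networks with uniform priors and increasing threshold transitions that have $\mathrm{Cap}=\Omega(n\log\log n/\log n)$ for every $p\in[1,\infty]$.

*Proof.* Draw independent uniform signs $\xi_{ij}\in\{\pm1\}$, and let $P_i=\{j:\xi_{ij}=1\}$. With $\tau=4\sqrt{n\ln n}$, set $X_i^1=1$ exactly when
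$$\sum_{j\in P_i}(2X_j^0-1)\ge\tau .$$
Let $k$ be the largest odd integer not exceeding $n/(4096\ln n)$. The targets are the indicator vectors $\mathbf 1_I$ of sets $I\subseteq[n]$ of size $k$. Given $I$, let $w_j=\operatorname{sign}\sum_{i\in I}\xi_{ij}$. The attacker hides
$$S_I=\{j:2x_j-1\ne w_j\}.$$

Fix $I$ and $i$, and regard $\xi$, $x$ and $Y=Y^{S_I}$ as random. The sum compared with $\tau$ at node $i$ has the terms $\frac12(1+\xi_{ij})(2Y_j-1)$ for $j\in[n]$. These are independent and lie in $[-1,1]$. Since $\mathbb E[2Y_j-1\mid\xi]=w_j/2$ and $\mathbb Ew_j=0$, each term has mean $\frac14\mathbb E[\xi_{ij}w_j]$.

For $i\notin I$ this mean is zero. For $i\in I$ it equals
$$\frac1{4k}\,\mathbb E\Big|\sum_{i'\in I}\xi_{i'j}\Big|\ge\frac1{8\sqrt k},$$
by the fourth-moment estimate used in Lemma 8(a). The whole sum therefore has mean 0 for $i\notin I$, and mean at least $2\tau$ for $i\in I$. By Hoeffding's inequality, node $i$ disagrees with $\mathbf 1_I$ with probability at most $e^{-\tau^2/(2n)}=n^{-8}$.

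We can thus fix $\xi$ so that $\mathbb E_{x,I}D_1(\mathbf 1_I,S_I)\le n^{-7}$ for uniformly random $I$. By Markov's inequality, with probability $1-o(1)$ over $x$, at least half of the sets $I$ have $D_1(\mathbf 1_I,S_I)\le1/n$. For those $x$,
$$\log_2|R(x)|\ge\log_2\binom nk-1\ge k\log_2\frac nk-1=\Omega\Big(\frac{n\log\log n}{\log n}\Big).\qquad∎$$

## 5 Deception Capacity of Linear Bayesian Networks

The last class consists of the *linear* networks, in which
$$\mathbb P(X_i^1=1\mid\mathbf X^0=y)=\sum_ja_{ij}y_j .$$
Since this is a probability for every $y$, we have $a_{ij}\ge0$ and $\sum_ja_{ij}\le1$. Such a node copies a random parent or outputs 0, so it cannot average away the observer's uncertainty about hidden values.

**Theorem 12.** For every $p\in[1,\infty]$, the largest capacity of a linear network is $\Theta(\sqrt n)$.

*Proof.* For the lower bound, take the identity network with all priors equal to $n^{-1/2}$. With probability $1-o(1)$, the realization has at least $\lfloor\varepsilon\sqrt n\rfloor$ ones. Fix that many of them. For any subset $S$ of these, let $z$ be $x$ with the coordinates in $S$ set to 0. Then $D_1(z,S)=|S|n^{-1/2}\le\varepsilon$. Hence $|R(x)|\ge2^{\lfloor\varepsilon\sqrt n\rfloor}$.

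For the upper bound, add a dummy coordinate 0 whose value is always 0. Independently for each $i$, choose $\phi(i)=j$ with probability $a_{ij}$, and $\phi(i)=0$ with the remaining probability. Setting $X_i^1=X^0_{\phi(i)}$ generates the correct transitions.

Fix $x$, and choose a mask $S_z$ that implants each $z\in R(x)$. By (1), $\mathbb P(\mathbf X^1_{S_z}=z)\ge\delta$. So with probability at least $\delta/2$ over $\phi$,
$$\mathbb P(\mathbf X^1_{S_z}=z\mid\phi)\ge\delta/2.\tag{9}$$
By averaging, one choice of $\phi$ satisfies (9) for at least $\frac\delta2|R(x)|$ targets.

Each such target has positive probability under $\phi$, so it is determined by the set
$$J=\{\phi(i):z_i\ne x_{\phi(i)}\}\subseteq[n].$$
Producing the target requires $Y_j^{S_z}\ne x_j$ for every $j\in J$. Thus (9) gives $\prod_{j\in J}\bar\theta_j\ge\delta/2$, and so $\sum_{j\in J}\theta_j\le\lambda$, where $\lambda=\ln(2/\delta)$. The number of sets with this property is at most
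$$\sum_{J\subseteq[n]}\exp\Big(\sqrt n\Big(\lambda-\sum_{j\in J}\theta_j\Big)\Big)=e^{\lambda\sqrt n}\prod_j\big(1+e^{-\sqrt n\,\theta_j}\big).$$
Consequently
$$\ln\max\{1,|R(x)|\}\le\lambda+\lambda\sqrt n+\sum_je^{-\sqrt n\,\theta_j}.$$
Finally, $\mathbb E_xe^{-\sqrt n\,\theta_j}=q_je^{-\sqrt n\,q_j}+\bar q_je^{-\sqrt n\,\bar q_j}\le2/(e\sqrt n)$. Hence $\mathrm{Cap}=O(\sqrt n)$. ∎

## 6 Conclusion

Masking can match lying on one prearranged falsehood, but it falls well short when the attacker wants a choice of falsehoods. A liar can select $n$ bits of the observer's belief. In the most favorable network, a masking attacker can select about $0.27n$ bits. This drops to order $n\log\log n/\log n$ under additive transitions with finite $p$, and to order $\sqrt n$ under linear transitions.

We have not determined the leading constants in the additive and linear cases. The additive case with $p=\infty$ also remains open. There the errors of different nodes can be large but strongly correlated, so (8) gives no information, and our results place the answer only between $\Omega(n\log\log n/\log n)$ and $(C+o(1))n$.
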